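# A characterization of the control components of strict strong and weak minima for polynomial and analytic data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine which essentially bounded measurable functions can be components of the control of a strict local minimum in a fixed end-point problem of Lagrange with isoperimetric and mixed constraints. The data are polynomial or real analytic, and the numbers of states and of further controls are unrestricted. No rank, normality or convexity condition is imposed. A scalar function occurs in a strict strong minimum of a polynomial problem if and only if it satisfies one nontrivial algebraic differential equation on an open dense set of times. Its values off that set are arbitrary. For analytic data the same holds with a globally subanalytic differential equation. For strict weak minima, the single equation is replaced by measurable switching among finitely many equations.

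**Keywords:** calculus of variations; optimal control; strong minima; weak minima; measurable optimal controls; regularity; algebraic differential equations

**Mathematics Subject Classification:** 49K15, 49N60, 49N45

## 1. Introduction

This paper gives necessary and sufficient conditions for a measurable function to be part of the control of a strict local minimum of some optimal control problem with polynomial or analytic data. There is one theorem for weak minima and one for strong minima. Each contains a regularity theorem, valid under arbitrary isoperimetric and mixed constraints, and an exact converse. For instance, with polynomial data, every control component $w$ of a strict strong minimum satisfies an equation

$$Q(t,w,\dot w,\dots,w^{(\ell)})=0,\qquad Q\ \text{a nonzero polynomial},$$

on an open dense set. Conversely, every bounded measurable function with this property is a velocity component of the unique minimizer of a polynomial variational integral.

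The question comes from the sufficiency theorems of Sánchez Licea [16], whose purpose is to certify controls that are only measurable. Both examples in [16] contain an arbitrary measurable function with values $\pm1$, but they differ in an essential way. In the example of a weak minimum the data are analytic. In the example of a strong minimum the function is written into a constraint. One is led to ask which measurable controls a problem can produce without being given them, and how the answer depends on the kind of minimum.

The closest earlier work is due to Sussmann. In [19] he showed that $C^\infty$ data impose no regularity on optimal controls. For analytic systems with a scalar input entering linearly, he showed that every reachable point is reached by a control that is analytic on an open dense set, and he asked how much more regularity holds in general. In [20] he proved the corresponding theorem for analytic sub-Riemannian minimizers. For generic single-input systems the singular times are countable [3]. In the opposite direction there are chattering minimizers [12, 21] and nonsmooth minimizers of analytic sub-Riemannian structures [5, 14]. Two realization results are also related to ours. Trajectories of polynomial differential equations lift to abnormal curves in Carnot groups [7], and piecewise polynomial functions with values in $[0,1]$ are determined by finitely many iterated integrals [8].

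We answer Sussmann's question for components of strict minima, with any number of inputs allowed. For strong minima there is exactly one restriction beyond analyticity on an open dense set: all the analytic arcs solve a common differential equation of the same class as the data. This restriction excludes some $C^\infty$ functions that are analytic except at one point. On the other hand, the control can equal any bounded measurable function on any closed nowhere dense set. For weak minima, the measurable switching seen in [16] is the only additional phenomenon.

Our necessity proof follows Sussmann's scheme [19, 20] of stratifying, desingularizing and adjoining adjoint variables. We add a constant rank argument, which needs only perturbations that are small in $L^\infty$, and we keep the number of resulting equations finite. The converse stores countably many real initial conditions in the end-points of one problem and recovers them exactly. It borrows three ideas: joining arcs at degenerate points of a differential equation [15], detecting integers by periodicity [13], and using a real constant as an infinite memory [18]. The link between polynomial systems and algebraic differential equations goes back to Shannon [17].

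Section 2 contains the definitions, the two theorems and two examples. The theorem on weak minima is proved in Section 3, after four auxiliary lemmas. Section 4 adds two lemmas and proves the theorem on strong minima.

## 2. The problem and the main results

Let $T:=[0,1]$. A problem (P) consists in minimizing

$$I(x,u):=\int_0^1L(t,x(t),u(t))\,dt$$

over absolutely continuous $x\colon T\to\mathbf R^n$ and $u\in L^\infty(T;\mathbf R^m)$ subject to

$$\begin{cases}\dot x(t)=f(t,x(t),u(t))\ \text{(a.e. in }T),\quad x(0)=\xi_0,\quad x(1)=\xi_1,\\ \int_0^1L_\gamma(t,x(t),u(t))\,dt\le0\ \text{ or }=0\quad(\text{finitely many }\gamma),\\ \varphi_\alpha(t,x(t),u(t))\le0\ \text{ or }=0\quad(\text{a.e. in }T,\ \text{finitely many }\alpha).\end{cases}$$

A pair $(x,u)$ satisfying the constraints is an *admissible process*. Controls that agree almost everywhere are identified. An admissible process $(x_0,u_0)$ is a *strict strong minimum* if, for some $\epsilon>0$, every other admissible process with $\|x-x_0\|_\infty<\epsilon$ has greater cost. It is a *strict weak minimum* if this holds when $\|x-x_0\|_\infty+\|u-u_0\|_\infty<\epsilon$.

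A function $w\in L^\infty(T;\mathbf R^k)$ *occurs* in $(x,u)$ if it is formed by the first $k$ coordinates of $u$. The problem is *free* if $f(t,x,u)=u$ and the only other constraints are the end-points.

We treat two cases at once.

• In the *polynomial case*, $L,L_\gamma,f,\varphi_\alpha$ are polynomials with real coefficients, and *definable* means semialgebraic.

• In the *analytic case*, they are real analytic on $\mathbf R^{1+n+m}$, and *definable* means globally subanalytic. A set is globally subanalytic if its image under the coordinatewise map $s\mapsto s/\sqrt{1+s^2}$ is subanalytic in the ambient Euclidean space.

A map is definable if its graph is. Intervals always have positive length. The results are stated in terms of the following notions.

• A scalar function *solves a definable differential equation* on an open set $G$ if it agrees a.e. on $G$ with a function $w$ of class $C^\ell$, for some $\ell\ge0$, such that

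$$(t,w(t),\dot w(t),\dots,w^{(\ell)}(t))\in\mathcal Z\qquad(t\in G),$$

where $\mathcal Z\subset\mathbf R^{\ell+2}$ is definable and has empty interior. A semialgebraic set with empty interior lies in an algebraic hypersurface. Thus, in the polynomial case, the condition says that $Q(t,w,\dots,w^{(\ell)})=0$ on $G$ for one nonzero polynomial $Q$.

• A *generator with $l$ modes* consists of a definable open set $\Omega\subset\mathbf R^q$ and definable analytic maps $X_j\colon\Omega\to\mathbf R^q$, $h_j\colon\Omega\to\mathbf R^k$ $(j=1,\dots,l)$. It *generates* $w$ on a compact interval $J$ if there are a measurable $\sigma\colon J\to\{1,\dots,l\}$ and an absolutely continuous $Z\colon J\to\Omega$ with

$$\dot Z(t)=X_{\sigma(t)}(Z(t)),\qquad w(t)=h_{\sigma(t)}(Z(t))\qquad(\text{a.e. in }J).$$

It *densely generates* $w$ on an interval if every subinterval contains a compact interval on which it generates $w$.

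Finitely many generators can be merged into one without increasing the largest number of modes. To do so, repeat modes, add constant coordinates to equalize the dimensions, and separate the domains by one more constant coordinate.

The first theorem describes weak minima.

**Theorem 2.1** *In each of the two cases, the following are equivalent for $w\in L^\infty(T;\mathbf R^k)$.*

(a) *$w$ occurs in a strict weak minimum of some problem* (P).

(b) *Some generator densely generates $w$ on $T$.*

(c) *$w$ occurs in a strict weak minimum of a free problem with $L\ge0$.*

*The integrand in* (c) *can be chosen to depend only on the generator and on a bound for $\|w\|_\infty$.*

The second theorem describes strong minima.

**Theorem 2.2** *In each of the two cases, the following are equivalent for $w\in L^\infty(T;\mathbf R^k)$.*

(a) *$w$ occurs in a strict strong minimum of some problem* (P).

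(b) *Each coordinate of $w$ solves a definable differential equation on an open dense subset of $T$.*

(c) *Some generator with one mode densely generates $w$ on $T$.*

(d) *$w$ occurs in the unique global minimizer of a free problem with $L\ge0$.*

*The integrand in* (d) *can be chosen to depend only on the equations in* (b) *and on a bound for $\|w\|_\infty$. In the polynomial case it can also be chosen convex and quadratic in $u$, and the four conditions are equivalent to the following one.*

(e) *$w$ occurs in the only process on $T$ that joins two given points for some polynomial system $\dot x=f_0(x)+\sum_iu_if_i(x)$ with controls in a cube.*

The two examples below show that smoothness does not decide whether a function is optimal.

**Example 2.3** *Let $F\subset T$ be closed and nowhere dense, and let $v\colon T\to[-1,1]$ be measurable. Put $w:=v$ on $F$ and $w:=0$ elsewhere.*

The equation $w=0$ holds on an open dense set. By Theorem 2.2, one polynomial integrand realizes all these functions in unique minimizers, and only the end-points depend on $F$ and $v$. The measure of $F$ can be arbitrarily close to $1$. Hence every measurable $v\colon T\to[-1,1]$ occurs in a unique minimizer for this integrand after a change on a set of arbitrarily small measure.

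Next let $w$ take the values $\pm1$, as in [16]. Two constant modes generate it, so it always occurs in a strict weak minimum. It occurs in a strict strong minimum, for polynomial or for analytic data, exactly when it is locally constant on an open dense set, up to a null set. Thus the measurable datum in [16, Example 2.3] cannot in general be replaced by analytic data.

**Example 2.4** *The function*

$$w(t):=e^{-1/t}\sum_{j=1}^\infty2^{-j}\sin(\pi^{-j}/t),\qquad w(0):=0,$$

*is $C^\infty$ on $T$ and analytic on $(0,1]$. It occurs in no strict weak or strong minimum of a problem with analytic data.*

The function $\phi(s):=\sum_j2^{-j}\sin(\pi^{-j}s)$ is entire and each of its derivatives is bounded on $\mathbf R$. This gives the stated smoothness.

Suppose that a generator densely generates $w$. Substitute $s=1/t$ and adjoin the states $s$ and $e^s$. We obtain a generator, of some dimension $q$, that densely generates $\phi$ on $(1,\infty)$. By Lemma 4.1(a) below, the values of $(\phi,\phi',\dots,\phi^{(q)})$ on $(1,\infty)$ lie in a closed nowhere dense set.

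The numbers $\pi^{-j}$ are rationally independent. By Kronecker's theorem, the closure of these values contains all vectors

$$\Big(\sum_{j\ge1}2^{-j}\pi^{-ji}\sin(\theta_j+i\pi/2)\Big)_{i=0,\dots,q}\qquad(\theta_1,\theta_2,\dots\in\mathbf R).$$

At $\theta_j\equiv\pi/4$, the Jacobian with respect to $\theta_1,\dots,\theta_{q+1}$ is a nonzero multiple of a Vandermonde determinant. So the closure has interior points, a contradiction.

Each partial sum of the series for $w$ satisfies Theorem 2.2(c) in the polynomial case. The polynomial and analytic cases are themselves different. The function $\Gamma(1+t)$ occurs in a unique minimizer for analytic data. By Lemma 4.1(a) and Hölder's theorem [11] that $\Gamma$ satisfies no algebraic differential equation, it occurs in no strict weak minimum for polynomial data.

We shall use four standard facts.

**(F1)** Definable sets are stable under finite Boolean operations, projections and closure. They have finitely many connected components, all definable. Derivatives of definable maps are definable. Every definable surjection has a definable, hence Borel, right inverse. Closure preserves dimension, and a set with fibres of dimension at most $i$ over a base of dimension $d$ has dimension at most $d+i$.

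Finitely many definable sets and maps admit a compatible finite cylindrical decomposition into *cells* on which the maps are analytic. A cell is a contractible analytic submanifold, and a coordinate projection maps it diffeomorphically onto an open cell. See [4, 6].

**(F2)** A nonempty compact definable set of dimension $\kappa$ is a finite union of sets $\psi([-1,1]^\kappa)$, with $\psi$ definable and analytic near the cube. Hence it is also the image of a finite disjoint union of $\kappa$-dimensional tori under a definable analytic map.

In the analytic case, apply the uniformization theorem [2, Theorem 0.1] and cover the resulting compact manifold by charts. In the polynomial case, a closed semialgebraic set has the form

$$\bigcup_\alpha\bigcap_\beta\{g_{\alpha\beta}\ge0\}\tag{1}$$

with finitely many polynomials $g_{\alpha\beta}$ [4, Theorem 2.7.2]. The equations $g_{\alpha\beta}=s_\beta^2$ reduce the claim to compact algebraic sets of dimension at most $\kappa$. One then resolves their singularities [10] and uses induction on the dimension for the singular loci.

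**(F3)** If a continuous arc lies in a finite union of cells, every interval has a subinterval on which the arc lies in one cell. Indeed, the preimage of some cell is dense in a subinterval, and it is locally closed.

**(F4)** If a measurable $\sigma$ has finitely many values, every interval has a subinterval $J$ with the following property. Each value is taken either on a null subset of $J$, or on a set of positive measure in every subinterval of $J$. To find $J$, minimize the number of values taken with positive measure.

## 3. Proof of Theorem 2.1

Necessity rests on Lemmas 3.1 and 3.2, and the converse on Lemmas 3.3 and 3.4.

A *system* $\Sigma$ consists of the following data.

• An open cell $C\subset\mathbf R^d$, called the base.

• Definable analytic manifolds $N_1,\dots,N_l$ $(l\ge0)$, placed in distinct parallel subspaces of a Euclidean space, with union $N$.

• Definable analytic maps $\Pi\colon N\to C$, $F\colon N\to\mathbf R^d$ and $s_j\colon C\to N_j$. Each $\Pi|_{N_j}$ is a proper submersion with connected fibres, and $\Pi\circ s_j$ is the identity.

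A *trajectory* on a compact interval is a pair $(z,\nu)$, with $z$ absolutely continuous in $C$ and $\nu$ measurable in $N$, such that $\Pi(\nu)=z$ and $\dot z=F(\nu)$ a.e.

Let $c_i$ be the number of the $N_j$ whose fibres have dimension $i$. The *complexity* of $\Sigma$ is $(c_0,c_1,\dots)$. Two complexities are compared at the largest index where they differ. This is a well-ordering.

**Lemma 3.1** *Let $\Sigma$ be a system and let $E\subset N$ be the zero set of a definable analytic map. For a cell $C'\subset C$, put*

$$E(C'):=\{\nu\in E\mid\Pi(\nu)\in C',\ F(\nu)\text{ is tangent to }C'\text{ at }\Pi(\nu)\}.$$

*There is a finite partition of $C$ into cells $C'$ with the following properties.*

a. *Each $C'$, identified with an open cell, is the base of a system $\Sigma'$. Its maps $\Pi',F'$ are the compositions of $\Pi,F$ with a definable analytic surjection $N'\to E(C')$.*

b. *Either $E(C')=\Pi^{-1}(C')$, or $\Sigma'$ has lower complexity than $\Sigma$.*

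c. *If $(z,\nu)$ is a trajectory of $\Sigma$ with $\nu\in E$ a.e., then on some subinterval $z$ lies in one cell $C'$ and is the state of a trajectory of $\Sigma'$.*

*Proof.* For (a) and (b) we use induction on the dimension of the set to be partitioned. It suffices to show that any cell $C'\subset C$, after removal of a definable set of lower dimension, is a finite disjoint union of relatively open cells with these properties. Passing to a relatively open cell does not change tangent spaces, so we may do it finitely many times. Identify $C'$ with an open subset of $\mathbf R^{d'}$.

The set $E_j:=E(C')\cap N_j$ is closed in $\Pi^{-1}(C')$, so it is proper over $C'$. Let $k_j$ be the fibre dimension of $N_j$. A fibre of $E_j$ is the zero set of an analytic map on a connected fibre of $N_j$. Thus it is the whole fibre or has dimension less than $k_j$. By (F1), we may assume that for each $j$ the same alternative holds throughout $C'$.

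In the first alternative we keep $N_j\cap\Pi^{-1}(C')$. If $E_j$ is empty we discard $N_j$.

In the remaining case, $\dim E_j<d'+k_j$. Make the set $\{(\Pi(\nu),\nu)\mid\nu\in E_j\}$ bounded by the coordinatewise map $s\mapsto s/\sqrt{1+s^2}$, and apply (F2) to its closure. By properness, the closure adds no point over $C'$. Let $M$ be the open part of the tori that lies over $C'$. We obtain a definable analytic surjection $M\to E_j$ such that $M\to C'$ is proper and $\dim M<d'+k_j$.

By Sard's theorem, the critical values of $M\to C'$ form a definable set of dimension less than $d'$. Over an open cell that avoids them, the map is a proper submersion, hence a trivial bundle. The components of this bundle have connected fibres of dimension less than $k_j$. By (F1), they have definable analytic sections over smaller open cells. We replace $N_j$ by these components.

The complexity decreases unless the first alternative holds for every $j$. This proves (a) and (b).

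For (c), use (F3) to find an interval on which $z$ lies in one cell $C'$. There $\dot z$ is tangent to $C'$, so $\nu\in E(C')$ a.e. Compose $\nu$ with a definable right inverse of $N'\to E(C')$. □

Let $\mathcal S\subset\mathbf R^D\times\mathbf R^D$ be compact and definable. A *solution* of $\mathcal S$ is an absolutely continuous arc $y$ with $(y,\dot y)\in\mathcal S$ a.e. A solution $y_0$ is *weakly isolated* if there is $\epsilon>0$ such that, on each compact subinterval, $y_0$ is the only solution $y$ with the same end values and $\|\dot y-\dot y_0\|_\infty<\epsilon$. It is *strongly isolated* if this holds with $\|y-y_0\|_\infty<\epsilon$ instead.

A *model* of $\mathcal S$ is a system together with a definable analytic map $H\colon C\to\mathbf R^D$ such that

$$\big(H(\Pi(\nu)),\,DH(\Pi(\nu))F(\nu)\big)\in\mathcal S\qquad(\nu\in N).$$

Thus $H$ sends trajectories to solutions. Put $X_j:=F\circ s_j$. A *switched arc* of the model is a solution of $\dot Z=X_{\sigma(t)}(Z)$ with $\sigma$ measurable.

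**Lemma 3.2** *There are finitely many models of $\mathcal S$ such that every weakly isolated solution equals $H(Z)$ on some subinterval, where $Z$ is a switched arc of one of these models.*

*Proof.* We divide the argument into four steps.

*Step 1. Reduction to a model.* By (F2), $\mathcal S$ is the image of a finite union $M$ of tori under a definable analytic map $(\psi^1,\psi^2)$. Apply Lemma 3.1 with

$$C=\mathbf R^D,\quad N=\mathbf R^D\times M,\quad F(z,\mu)=\psi^2(\mu),\quad E=\{z=\psi^1(\mu)\}.$$

The resulting systems are models, with $H$ the inclusion of the cell. Every solution of $\mathcal S$ lifts measurably to $E$, so on some subinterval it comes from a trajectory of one of these models.

It is therefore enough to fix a model $(\Sigma,H)$ and find a finite family that serves all weakly isolated solutions $y_0=H(z_0)$, where $(z_0,\nu_0)$ is a trajectory of $\Sigma$. We use induction on the complexity. If $N$ is empty, there are no trajectories.

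*Step 2. Adjoint variables.* Let $\Lambda(\nu)$ be the right inverse of $d\Pi(\nu)$ whose range is orthogonal to $\ker d\Pi(\nu)$, and put $A(\nu):=dF(\nu)\Lambda(\nu)$. Let $B(\nu)$ be $dF(\nu)$ composed with the orthogonal projection of the ambient space onto $\ker d\Pi(\nu)$. Both matrices are definable and analytic.

For $e=0,\dots,d$, form the system $\Sigma^e$ with base $C\times\mathbf R^{e\times d}$, manifolds $N_j\times\mathbf R^{e\times d}$, and velocity

$$(\nu,p)\longmapsto(F(\nu),-pA(\nu)).$$

With the map $(z,p)\mapsto H(z)$, it is a model of the same complexity as $\Sigma$. Apply Lemma 3.1 to it with $E=\{pB(\nu)=0\}$. Each resulting system is again a model. Our family consists of $(\Sigma,H)$ and the families that induction gives for the resulting models of lower complexity. It is finite and does not depend on $y_0$.

Now fix $y_0=H(z_0)$. Let $V$ be the fibre of $\Pi$ over a point of $z_0$, and let $\varrho$ be the nearest-point projection onto the compact analytic manifold $V$. For a small ball $U$ about that point, $(\Pi,\varrho)$ is an analytic diffeomorphism of $\Pi^{-1}(U)$ onto $U\times V$. In these coordinates write $F=G(z,v)$. On a subinterval we have $\nu_0=(z_0,v_0)$.

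Two right inverses of $d\Pi$ differ by a map into its kernel. Hence the range of $G_z-A$ lies in the range of $G_v$, which is the range of $B$. Therefore

$$pB=0\iff pG_v=0,\qquad\text{and then}\quad pA=pG_z.\tag{2}$$

For a subinterval $J$, let $\mathcal P(J)$ be the space of row solutions of $\dot p=-pG_z(z_0,v_0)$ such that $pG_v(z_0,v_0)=0$ a.e. in $J$. Choose $J$ so that $e:=\dim\mathcal P(J)$ is maximal. Then $\mathcal P(J')=\mathcal P(J)$ for all intervals $J'\subset J$.

Let the rows of $p_0$ be a basis of $\mathcal P(J)$. By (2), $(z_0,p_0)$ is on $J$ the state of a trajectory of $\Sigma^e$ that stays in $E$. Lemma 3.1(c) gives a subinterval and a cell $C'$. If the corresponding model has lower complexity, induction finishes the proof. We may thus assume that the first alternative of Lemma 3.1(b) holds:

$$pG_v(z,v)=0\ \text{ and }\ (G(z,v),-pG_z(z,v))\text{ is tangent to }C'\tag{3}$$

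for all $(z,p)\in C'$ with $z\in U$, and all $v\in V$.

*Step 3. Constant rank.* Take $a<b<c$ in this subinterval. We choose them so close that, for every measurable control $v$, the solution of $\dot z=G(z,v)$ with $z(c)=z_0(c)$ stays in a fixed compact subset of $U$ on $[a,c]$. Denote this solution by $z^v$.

For small $\beta\in L^\infty([a,c])$ with values in the ambient space of $V$, let $\Psi(\beta)$ be the value at $c$ of the solution of

$$\dot z=G(z,\varrho(v_0+\beta)),\qquad z(a)=z_0(a).$$

The map $\Psi$ is of class $C^1$. Along this solution, solve $\dot p=-pG_z$ with $p(a)=p_0(a)$. The cell $C'$ is a closed submanifold of a neighbourhood of the reference arc. So, by (3), the arc $(z,p)$ stays in $C'$ for small $\beta$, and $pG_v=0$ along it. The variational equation gives $p(c)D\Psi(\beta)=0$. Since $p(c)$ has rank $e$,

$$\operatorname{rank}D\Psi(\beta)\le d-e.\tag{4}$$

The image under $D\Psi(0)$ of the variations supported in $[a,b]$ has annihilator $\{p(c)\mid p\in\mathcal P([a,b])\}$, which has dimension $e$. Hence $D\Psi(0)$ is injective on some space $W$ of such variations with $\dim W=d-e$. Let $P$ be the orthogonal projection onto $D\Psi(0)W$. For small $\beta$ supported in $[b,c]$, the implicit function theorem gives $\alpha(\beta)\in W$, of class $C^1$, with

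$$\alpha(0)=0,\qquad P\Psi(\alpha(\beta)+\beta)=P\Psi(0).$$

Near $0$, the map $P\,D\Psi$ has rank $d-e$. By (4), $P$ is then injective on the range of $D\Psi$. Thus $\beta\mapsto\Psi(\alpha(\beta)+\beta)$ has zero derivative and is constantly equal to $z_0(c)$.

The map $H$ sends the corresponding trajectories to solutions of $\mathcal S$ with the same end values as $y_0$. Their derivatives tend to $\dot y_0$ in $L^\infty$ as $\beta\to0$. By weak isolation they equal $y_0$ for small $\beta$. Consequently

$$H(z^v)=y_0\quad\text{on }[b,c]\tag{5}$$

for every measurable $v\colon[b,c]\to V$ that is close enough to $v_0$ in $L^\infty$.

*Step 4. Analytic continuation.* We claim that (5) holds for every measurable $v$ such that $v(t)$ and $v_0(t)$ always lie in the same component of $V$.

Partition $[b,c]$ into nonempty measurable sets $A_1,\dots,A_r$ on each of which $v_0$ and $v$ have oscillation less than $\delta$. Choose $t_i\in A_i$. Apply the control equal to $v_i$ on $A_i$. For each $t$, the resulting value of $H(z(t))$ is an analytic function of $(v_1,\dots,v_r)\in V^r$. For small $\delta$ it equals $y_0(t)$ near $(v_0(t_i))_i$, by Step 3. It therefore equals $y_0(t)$ at $(v(t_i))_i$, which lies in the same component of $V^r$. Letting $\delta\to0$ proves the claim.

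Define $\sigma$ by $\nu_0(t)\in N_{\sigma(t)}$, and solve $\dot Z=X_\sigma(Z)$ backwards from $Z(c)=z_0(c)$. Then $Z=z^v$ for $v(t)=\varrho(s_{\sigma(t)}(Z(t)))$. The claim gives $H(Z)=y_0$ on $[b,c]$. □

We turn to the converse. The next lemma stores a sequence of rational vectors in one real number. For $\lambda=(\lambda_0,\dots,\lambda_{2r+4})$ with $\lambda_0\ge1$, define the *label* $\rho(\lambda)\in\mathbf R^r$ by

$$\rho_\mu(\lambda):=(\lambda_\mu-\lambda_{r+\mu})/\lambda_0\qquad(\mu=1,\dots,r).$$

**Lemma 3.3** *For each $r$ there is a closed semialgebraic set $\mathcal N\subset\mathbf R\times\mathbf R^{2r+5}$, on which $\lambda_0\ge1$, with the following property. Let $\rho^1,\rho^2,\dots\in\mathbf Q^r$ be distinct and let $M_1,M_2,\dots$ be real numbers. For some $c\in(0,1)$, the integer vectors $\lambda$ with $(c,\lambda)\in\mathcal N$ are exactly the terms of a sequence $\lambda^1,\lambda^2,\dots$ with $\rho(\lambda^i)=\rho^i$ and $\lambda^i_0\ge M_i$.*

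*Proof.* By iterating Cantor's pairing, choose a polynomial $\chi(\lambda_0,\dots,\lambda_{2r})$ that maps tuples of positive integers injectively to integers greater than $1$. Write $P,Q,R,S$ for the last four coordinates of $\lambda$. Define $\mathcal N$ by

$$\lambda_0,\dots,\lambda_{2r}\ge1,\qquad S\ge1,\qquad Q\ge S+1,\qquad(PS-QR)^2=1,$$

$$c(Q\zeta+S)=P\zeta+R\quad\text{for some }\zeta\in[\chi,\chi+1].$$

This set is closed and semialgebraic.

Represent $\rho^i$ by positive integers $\lambda_0^i,\dots,\lambda_{2r}^i$. After multiplying them by a common integer, we may assume $\lambda^i_0\ge M_i$. The corresponding values $\chi_i$ of $\chi$ are distinct. Let $c$ be the irrational number with continued fraction $[0;2,\chi_1,\chi_2,\dots]$, and let $p_i/q_i$ be its convergents. Then $(P,Q,R,S)=(p_i,q_i,p_{i-1},q_{i-1})$ completes $\lambda^i$ so that $(c,\lambda^i)\in\mathcal N$.

For the converse we use [9, Theorem 172]. It states that if $c=(P\zeta+R)/(Q\zeta+S)$, where $\zeta>1$ and $P,Q,R,S$ are integers with $Q>S>0$ and $PS-QR=\pm1$, then $R/S$ and $P/Q$ are consecutive convergents of $c$ and $\zeta$ is the next complete quotient. Hence an integer point has $(P,Q,R,S)=(p_i,q_i,p_{i-1},q_{i-1})$ for some $i\ge1$. Since $\zeta$ is irrational, $\chi=\lfloor\zeta\rfloor=\chi_i$. Injectivity of $\chi$ gives $\lambda=\lambda^i$. □

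**Lemma 3.4** *Given a generator with $l$ modes and $M>0$, there are a compact definable set $\mathcal K\subset T\times\mathbf R^d$ and a polynomial map $\Phi(z,\dot z,\sigma)$, affine in $\dot z$, with the following property.*

*Suppose that the generator densely generates $w$ on $T$ and that $\|w\|_\infty\le M$. Then there are a measurable $\sigma_0\colon T\to\{1,\dots,l\}$ and a Lipschitz arc $z_0$, with first $k$ coordinates $\int_0^tw$, such that $z_0$ is the only absolutely continuous solution of*

$$(t,z)\in\mathcal K,\quad\Phi(z,\dot z,\sigma_0)=0\quad(\text{a.e. in }T),\qquad z(0)=z_0(0),\quad z(1)=z_0(1).\tag{6}$$

*Proof.* We use two blocks of variables. The first runs the generator on a dense family of intervals. The second supplies, inside each of these intervals, infinitely many rational approximations to the state of the generator.

Put $y_0(t):=\int_0^tw$. After adjoining states with velocity $h_j$, we may assume that the first $k$ coordinates of $Z$ equal $y_0$ on each interval where $w$ is generated. Let $\mathcal G$ be the closure of the graph of $(X_1,\dots,X_l)$. Over $\Omega$ it coincides with that graph.

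*Step 1. The constraints.* A block has variables $(c,\omega,\eta)$, with $c,\omega\in[0,1]$ and $|\eta|\le1$, and satisfies

$$\dot c=0,\qquad\dot\omega=|\eta|^2.$$

Where $\eta\ne0$, write

$$Y:=\eta/|\eta|^2=(g,\lambda,\gamma,\Xi)\in\mathbf R\times\mathbf R^{2r+5}\times\mathbf C^{2r+5}\times\mathbf R^\kappa,$$

and put $a:=\rho_1(\lambda)$, $b:=\rho_2(\lambda)$. There we require, for all $\mu$,

$$(c,\lambda)\in\mathcal N,\qquad0\le a\le t\le b\le1,\qquad g\cdot(t-a)(b-t)=1,\qquad|\Xi|\le\lambda_0,\tag{7}$$

$$(b-a)|\gamma_\mu-1|\le2\pi|\lambda_\mu|\min\{t-a,b-t\},\tag{8}$$

$$\dot\lambda=0,\qquad(b-a)\dot\gamma_\mu=2\pi\sqrt{-1}\,\lambda_\mu\gamma_\mu.\tag{9}$$

The state $z$ consists of $y\in\mathbf R^k$, with $|y|\le M$, and two such blocks, whose variables $\eta$ we call $\eta^1$ and $\eta^2$.

In the first block, $r=2$ and $\Xi=(Z,W_1,\dots,W_l)$. Where $\eta^1\ne0$ we also require

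$$\Xi\in\mathcal G,\qquad y=\text{the first $k$ coordinates of }Z,\qquad\dot Z=W_\sigma.\tag{10}$$

In the second block, $\kappa=0$, $r=q+3$, and the label is written $(a,b,\bar Z,\varepsilon)$. Where both $\eta^1$ and $\eta^2$ are nonzero we require

$$|Z-\bar Z|\le\varepsilon.\tag{11}$$

Each condition without derivatives is relatively closed in the open set where it is imposed. Together with the bounds, these conditions therefore define a compact definable set $\mathcal K$.

To obtain $\Phi$, multiply the second equation in (9) by $\lambda_0$, and write $W_\sigma$ as a polynomial in $\sigma$ by interpolation. Express the differential equations in (9) and (10) in terms of $\eta,\dot\eta$, and multiply them by a high power of $|\eta|^2$. They become polynomial equations, affine in $\dot\eta$, which hold automatically at $\eta=0$. These equations and those for $c$ and $\omega$ define $\Phi$.

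*Step 2. A solution.* Choose a maximal family of disjoint compact intervals in $(0,1)$, with rational end-points, on each of which $w$ is generated. Their interiors $I_i$ have dense union, so the family is countably infinite. Let $Z^i$ be the generating arc on $\overline{I_i}$. Let $\sigma_0$ be its switching function on $I_i$, and put $\sigma_0:=1$ elsewhere. The arc

$$\Xi^i:=(Z^i,X_1(Z^i),\dots,X_l(Z^i))$$

is Lipschitz on $\overline{I_i}$. For the first block, apply Lemma 3.3 to the pairs of end-points of the $I_i$, with $M_i$ a bound for $|\Xi^i|$ and $|\dot\Xi^i|$.

Next choose disjoint open intervals $I_{ij}\subset I_i$ $(j=1,2,\dots)$, with rational end-points, that converge to the midpoint of $I_i$. Choose rational vectors $\bar Z^{ij}$ and rational numbers $\varepsilon_{ij}$ with

$$|Z^i-\bar Z^{ij}|\le\varepsilon_{ij}\ \text{ on }I_{ij},\qquad\lim_{j\to\infty}\varepsilon_{ij}=0.$$

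For the second block, apply Lemma 3.3 to the resulting countable family of labels.

In each block, take the constant $c$ given by the lemma. On each prescribed interval $(a,b)$, take the corresponding integer vector $\lambda$ and put

$$g:=\frac1{(t-a)(b-t)},\qquad\gamma_\mu:=\exp\Big(2\pi\sqrt{-1}\,\lambda_\mu\frac{t-a}{b-a}\Big).\tag{12}$$

In the first block put $\Xi:=\Xi^i$ on $I_i$. Set $\eta:=Y/|Y|^2$ on the prescribed intervals and $\eta:=0$ elsewhere. Finally, set $\omega(t):=\int_0^t|\eta|^2$ and $y:=y_0$. This defines $z_0$, and (7)–(11) hold.

On a prescribed interval we have $|Y|\ge g\ge4$ and

$$|\dot g|\le g^2,\qquad|\dot\gamma|=\frac{2\pi|\lambda|}{b-a}\le2\pi|\lambda|g,\qquad|\dot\Xi|\le\lambda_0.$$

Hence $|\dot\eta|=|\dot Y|/|Y|^2\le2+2\pi$. Moreover, $\eta\to0$ at both ends of the interval. Thus $z_0$ is Lipschitz on $T$ and solves (6).

*Step 3. Uniqueness.* Let $z$ solve (6). Since $\mathcal K$ is closed, the conditions without derivatives hold at every time. In each block, $c$ has the value chosen in Step 2.

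Let $J$ be a component of $\{\eta\ne0\}$ in either block. On $J$ the vector $\lambda$ is constant, and $J\subset(a,b)$ by (7). At an end-point of $J$ we have $\eta=0$, so $|Y|\to\infty$ there. By (7) and (8), this can happen only at $a$ or $b$. Thus $J=(a,b)$.

By (8), $\gamma_\mu\to1$ at both ends of $J$. Then (9) gives (12) and shows that every $\lambda_\mu$ is an integer. By Lemma 3.3, $J$ is a prescribed interval, and $g,\lambda,\gamma$ agree on it with those of $z_0$.

In the second block, therefore, $\eta^2$ equals the reference arc on some of the prescribed intervals and vanishes elsewhere. Each prescribed interval contributes a positive amount to $\omega(1)$. The end conditions force all of them to be present.

Now let $I_i$ be an interval that is present in the first block. By (11), $|Z-Z^i|\le2\varepsilon_{ij}$ on $I_{ij}$ for every $j$. So $Z=Z^i$ at the midpoint of $I_i$. Near any time where they agree, both arcs lie in $\Omega$ and solve $\dot Z=X_{\sigma_0(t)}(Z)$, by (10). Uniqueness for this equation gives $Z=Z^i$, and hence $\Xi=\Xi^i$, throughout $I_i$.

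Thus $\eta^1$ also equals the reference arc on each interval that is present. The end condition for $\omega$ again forces all of them to be present. Finally, (10) gives $y=y_0$ on the dense set $\bigcup_iI_i$, and hence on $T$. □

*Proof of Theorem 2.1.* The implication (c) ⇒ (a) is immediate.

(a) ⇒ (b). Let $(x_0,u_0)$ be a strict weak minimum. To a process associate the arc

$$y(t):=\Big(t,\ x(t),\ \int_0^tL,\ \Big(\int_0^tL_\gamma\Big)_\gamma,\ \int_0^tu\Big).$$

Let $y_0$ correspond to $(x_0,u_0)$, and let $R$ bound $|y_0|$ and $|u_0|$. Let $\mathcal S$ be the set of pairs

$$\big(y,\ (1,f,L,(L_\gamma)_\gamma,u)\big)$$

such that $|y|\le R$, $|u|\le R$ and the mixed constraints hold. Here the data are evaluated at $(t,x,u)$, where $(t,x)$ are the first coordinates of $y$. This set is compact and definable.

Replace $y_0$ on a subinterval by a solution of $\mathcal S$ with the same end values. The result corresponds to an admissible process with the same cost. Hence $y_0$ is weakly isolated.

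Apply Lemma 3.2 to the restriction of $y_0$ to any interval. On a subinterval, $w$ is a block of coordinates of $\dot y_0=DH(Z)X_\sigma(Z)$. Let $h_j$ be that block of $DH\,X_j$. Merging the finitely many generators obtained in this way gives (b).

(b) ⇒ (c). Take $\mathcal K,\Phi,z_0,\sigma_0$ from Lemma 3.4. We first replace the condition $(t,z)\in\mathcal K$ by equations, without losing uniqueness.

In the polynomial case, write $\mathcal K$ in the form (1). Introduce states $s_{\alpha\beta}$, $\vartheta_{\alpha\beta}$ and the equations

$$s_{\alpha\beta}^4=g_{\alpha\beta}^6,\qquad\prod_\alpha\sum_\beta(s_{\alpha\beta}^2-g_{\alpha\beta}^3)=0,\qquad\dot\vartheta_{\alpha\beta}=s_{\alpha\beta}.\tag{13}$$

The first equation says that $s_{\alpha\beta}^2=|g_{\alpha\beta}|^3$. The second then says that $(t,z)\in\mathcal K$. Along $z_0$ take the Lipschitz functions $s_{\alpha\beta}=|g_{\alpha\beta}|^{3/2}$ and their primitives, and prescribe their end values. Once $z=z_0$ is known, the prescribed integral of $s_{\alpha\beta}$ forces this choice of sign.

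In the analytic case, write $\mathcal K=\bigcup_\alpha\psi_\alpha([-1,1]^\kappa)$ by (F2). Introduce $2\kappa$ states with velocities $v_1,\dots,v_{2\kappa}$ and the equations

$$\prod_\alpha\big|(t,z)-\psi_\alpha(\sin v_1,\dots,\sin v_\kappa)\big|^2=0,\qquad v_i^2+v_{\kappa+i}^2=4\quad(i=1,\dots,\kappa).\tag{14}$$

These are analytic on the whole space. Their set of solutions $v$ is compact, and it is nonempty exactly when $(t,z)\in\mathcal K$. Its lexicographically least element is a definable function of $(t,z)$. Evaluating it along $z_0$ gives a bounded measurable function $v^0$. Prescribe $\int_0^1v=\int_0^1v^0$ through the end values of the new states. Once $z=z_0$ is known, we have $v_1\ge v_1^0$ a.e., and so $v_1=v_1^0$ a.e. The same argument applies successively to $v_2,\dots,v_{2\kappa}$.

If $l=1$, put $\sigma:=1$. If $l>1$, introduce one more state with velocity $\sigma$, end values $0$ and $\int_0^1\sigma_0$, and the equation $\prod_{j=1}^l(\sigma-j)=0$.

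Let $x$ collect all the states, beginning with $z$. Write all the equations, including $\Phi=0$, as $\mathcal E(t,x,\dot x)=0$, and set

$$L(t,x,u):=|\mathcal E(t,x,u)|^2.\tag{15}$$

This integrand depends only on the generator and on $M$. We have constructed a Lipschitz arc $x_0$ of zero cost, and $w$ occurs in $(x_0,\dot x_0)$.

Let $x$ be an arc of zero cost with the same end values and with $\|\dot x-\dot x_0\|_\infty<1$. Then $\sigma=\sigma_0$ a.e. Lemma 3.4 gives $z=z_0$, and the preceding paragraphs give $x=x_0$. Thus $x_0$ is a strict weak minimum of the free problem. □

## 4. Proof of Theorem 2.2

Two more auxiliary results are needed. The first relates generators to scalar differential equations. We write $Xh:=Dh\,X$ for the derivative of a function $h$ along a vector field $X$.

**Lemma 4.1**

a. *For each generator with $\Omega\subset\mathbf R^q$ and $k=1$, there is a closed nowhere dense definable set $\mathcal Z_0\subset\mathbf R^{q+1}$ with the following property. If the generator densely generates a $C^\infty$ function $w$ on an open interval, then $(w,\dot w,\dots,w^{(q)})\in\mathcal Z_0$ throughout that interval.*

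b. *Conditions* (b) *and* (c) *of Theorem 2.2 are equivalent, and the generator can be chosen to depend only on the equations.*

*Proof.* (a) Let $\mathcal Z_0$ be the closure of the union of the images of $\Omega$ under the maps

$$(h_j,X_jh_j,\dots,X_j^qh_j)\qquad(j=1,\dots,l).$$

It has dimension at most $q$.

By (F4), every interval contains one on which $w$ is generated and some mode $j$ is used with positive measure in every subinterval. There $w=h_j(Z)$, because both sides are continuous and agree on a dense set. Suppose that $w^{(i)}=(X_j^ih_j)(Z)$ on this interval. Differentiation gives $w^{(i+1)}=(X_j^{i+1}h_j)(Z)$ a.e. on $\{\sigma=j\}$, and hence everywhere on the interval by continuity. So $(w,\dots,w^{(q)})\in\mathcal Z_0$ on a dense set of times, and therefore at all times.

(b) Suppose that one mode densely generates $w$. Then $w$ agrees a.e. with an analytic function on an open dense set. Part (a), applied to each coordinate, gives the equations.

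Conversely, let a scalar $w$ satisfy $(t,w,\dots,w^{(\ell)})\in\mathcal Z$ on an open dense set. Decompose $\mathcal Z$ into cylindrical cells, none of which is open. By (F3), every interval contains one on which this arc lies in a single cell. The projection of that cell to the $t$-axis is an open interval. Hence, for some $i\ge0$, its projection to the coordinates $(t,w,\dots,w^{(i)})$ is the graph of a definable analytic function $\phi$ over an open cell. Thus

$$w^{(i)}=\phi(t,w,\dots,w^{(i-1)}).$$

This is a generator with one mode and state $(t,w,\dots,w^{(i-1)})$. For $i=0$ the state is $t$ and the output is $\phi$. Merge these finitely many generators. For vector $w$, take the product of the generators of its coordinates. □

The second result shows that switching can be removed from a strongly isolated solution.

**Lemma 4.2** *Suppose that the first coordinate of every velocity in $\mathcal S$ equals $1$. Let $Z$ be a switched arc of a model of $\mathcal S$ such that $y_0=H(Z)$ is strongly isolated. Then, on some subinterval, $y_0$ is the image under $H$ of an integral curve of one of the fields $X_j$.*

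*Proof.* By (F4), we may shrink the interval and discard some fields so that every remaining field is used with positive measure in every subinterval.

Let $O$ be the orbit of the remaining fields that contains $Z$. By the orbit theorem for analytic fields [1, Chapter 5], $O$ is an immersed submanifold whose tangent spaces are spanned by these fields and their iterated Lie brackets. Fix $a<b<c$ in the interval.

We claim that the points attainable from $Z(a)$, in arbitrary time, form a neighbourhood of $Z(b)$ in $O$. Suppose not. The geometric maximum principle with free time [1, Chapter 12] then gives a nowhere vanishing adjoint arc $p$ in $T^*O$ along $Z$ such that

$$\langle p,X_{\sigma(t)}(Z)\rangle=\max_j\langle p,X_j(Z)\rangle=0\qquad(\text{a.e. in }[a,b]).$$

Each continuous function $\langle p,X_j(Z)\rangle$ vanishes on a dense set, and hence identically. If $\langle p,Y(Z)\rangle\equiv0$ for a smooth field $Y$ on $O$, differentiation gives $\langle p,[X_{\sigma(t)},Y](Z)\rangle=0$ a.e. By density again, $\langle p,[X_j,Y](Z)\rangle\equiv0$ for every $j$. So $p$ annihilates all iterated brackets, and $p=0$. This contradiction proves the claim.

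Fix a remaining mode $j$. Replace $\sigma$ by $j$ on $[c-\delta,c]$, and integrate backwards from $Z(c)$ to time $b$. For small $\delta$ we arrive at a point of $O$ near $Z(b)$. By the claim, this point is attainable from $Z(a)$. The time needed is exactly $b-a$, because the first coordinate of $H$ grows at unit speed along every switched arc.

We thus obtain a switched arc $\tilde Z$ on $[a,c]$ with the same end values as $Z$. Its image $H(\tilde Z)$ solves $\mathcal S$. The velocities in $\mathcal S$ are bounded, so $\|H(\tilde Z)-y_0\|_\infty$ is at most a constant, depending only on $\mathcal S$, times $c-a$. If $c-a$ was chosen small, strong isolation gives $H(\tilde Z)=y_0$. On $[c-\delta,c]$, the arc $\tilde Z$ is an integral curve of $X_j$. □

*Proof of Theorem 2.2.* Conditions (b) and (c) are equivalent by Lemma 4.1, and (d) ⇒ (a) is immediate.

(a) ⇒ (c). Form $\mathcal S$ and $y_0$ as in the proof of Theorem 2.1. The replacement argument used there shows that $y_0$ is both weakly and strongly isolated. By Lemmas 3.2 and 4.2, every interval contains one on which $w$ is generated by a single field of a model from a fixed finite family. Merging these finitely many generators gives a generator with one mode.

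(c) ⇒ (d). Use the integrand (15) with $l=1$. In the proof of Theorem 2.1, closeness of $\dot x$ to $\dot x_0$ served only to identify $\sigma$, which is now constant. Hence $x_0$ is the only absolutely continuous arc of zero cost with its end values. It is therefore the unique global minimizer.

In the polynomial case, $\Phi$ and the equations (13) are affine in the velocities. So $\mathcal E$ is affine in $u$, and $L=|\mathcal E|^2$ is convex and quadratic in $u$.

(c) ⇒ (e) in the polynomial case. Consider the polynomial control-affine system

$$\dot\tau=1,\qquad\dot x=u,\qquad\dot\zeta=\mathcal E(\tau,x,u),\qquad\dot\omega=|\zeta|^2,$$

with $u$ in a cube containing the values of $\dot x_0$. The control $\dot x_0$ steers $(0,x_0(0),0,0)$ to $(1,x_0(1),0,0)$. Any trajectory joining these points takes time $1$ and has $\zeta\equiv0$. Thus $\mathcal E(t,x,u)=0$ a.e., and $u=\dot x_0$. In particular, this is the unique time-optimal control between the two points.

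Finally, (e) ⇒ (a) follows by taking $L=0$ and describing the cube by mixed constraints. □

## 5. Conclusions

For polynomial or analytic data, the control components of strict strong minima are exactly the bounded measurable functions that solve one definable differential equation on an open dense set. Those of strict weak minima are exactly the ones densely generated by measurable switching among finitely many definable analytic fields. In both cases the values on the remaining nowhere dense set are unrestricted. Dynamics, isoperimetric constraints and degenerate mixed constraints produce no component that does not already occur in a free problem.

The converse statements use additional states and controls, and the integrands they produce are degenerate. We do not claim that the resulting minimizers satisfy the second order conditions of [16]. Nor do we characterize the optimal controls of problems with a prescribed number of inputs, such as the single-input systems of [19].
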